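# On the Complexity of Volume Minimization in Conformal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to return prediction sets of minimal expected length. The benchmark is the shortest band whose endpoints are affine in $d$ covariates, and neither the design nor the noise is modelled. Enumeration solves this problem in time exponential in $d$. We give a split conformal method that runs in time $\exp(\sqrt d\,\mathrm{polylog}(dR))$, where $R$ bounds the scale of the problem. It has finite-sample coverage $1-\alpha$, and its length is at most $1/R$ above that of the best band with coverage $1-\alpha+\varepsilon$, for any fixed $\varepsilon>0$. The result covers intervals of constant size, intervals of adaptive size and unions of intervals. Its proof shows that any distribution can be broken into pieces, taken from one explicit family of subexponential size, on which a given linear function puts little mass near a given threshold or is nearly constant. We also show that, under the sparse learning-parity-with-noise assumption, no polynomial-time method improves in the worst case on a set that ignores the data.

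## 1 Introduction

Conformal Prediction (CP) (Vovk et al., 2005) turns a sample of a pair $(X,Y)$ into a set-valued function $C$ such that
$$\mathbb P(Y\in C(X))\ge 1-\alpha. \tag{1}$$
This guarantee says nothing about size. Le Bars and Humbert (2025) therefore analyze split CP as an approximate solver of
$$\min_{C\in\mathcal C}\ \mathbb E[\lambda(C(X))]\quad\text{s.t.}\quad \mathbb P(Y\in C(X))\ge1-\alpha, \tag{2}$$
where $\lambda$ is the Lebesgue measure. They bound the excess length when the learning step solves the empirical version of (2) exactly. For intervals of constant size, that step minimizes a quantile of the absolute error (QAE), and they implement it by a gradient heuristic. For intervals of adaptive size, they leave the design of an efficient algorithm open.

The difficulty is already present for affine endpoints in dimension $d$. A number of observations linear in $d$ is then enough, but one must decide which observations to leave uncovered, and there are exponentially many candidates. We show that this exponential search can be avoided for every distribution, provided the returned set is allowed to lie outside $\mathcal C$. We also show that the same freedom does not bring the problem down to polynomial time.

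### 1.1 Main contributions

- In Section 3, we construct from any distribution a space of **$\exp(\tilde O(\sqrt d))$ features that approximates every halfspace from one side** (Theorem 1). The precision enters the exponent only through its logarithm.
- In Section 4, we deduce a split conformal method that is **volume-optimal in subexponential time** (Theorem 2). It needs no density, moment, anti-concentration or well-specification condition.
- In Section 5, we prove a **conditional impossibility result for polynomial time** (Theorem 3). It holds even if the oracle interval is arbitrarily short and has almost full coverage, and it answers the open question above negatively in the worst case.

## 2 Background

### 2.1 Preliminaries on split conformal prediction

The data are i.i.d. and are divided into $n_\ell$ learning points and $n_c$ calibration points. The learning points determine a score $s(x,y,\xi)$, where $\xi$ is a uniform variable on $[0,1]$ drawn independently for each observation. Let $\hat t$ be the $\lceil(n_c+1)(1-\alpha)\rceil$-th smallest calibration score, or $+\infty$ if this rank exceeds $n_c$. By exchangeability,
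$$\widehat C(x)=\{y: s(x,y,\xi)\le\hat t\} \tag{3}$$
satisfies (1) conditionally on the learning step (Papadopoulos et al., 2002).

### 2.2 Problem statement

Let $X\in\mathbb R^d$ and $Y\in\mathbb R$, and write $|\cdot|$ for the Euclidean norm. For $k\ge1$ and $R\ge2$, consider the class of sets
$$C(x)=\bigcup_{j=1}^k[l_j(x),u_j(x)],$$
where $l_j,u_j$ are affine functions with slopes of norm at most $R$. We denote by $\mathrm{OPT}(\alpha)$ the infimum in (2) over this class. The case $k=1$ contains the constant-size and adaptive-size classes of Le Bars and Humbert with affine base predictors. The coordinates of $X$ may be any fixed features.

We fix a coverage slack $\varepsilon\in(0,\alpha)$ and assume only that the scale is known.

**Assumption 1** *(Scale).* $\mathbb P(|X|^2+Y^2>R^2)\le\varepsilon/8$.

Every distribution satisfies this for some $R$. Running times count arithmetic operations and comparisons on real numbers. An eigendecomposition in dimension $d$ counts as $d^3$ operations.

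### 2.3 Related work

**Efficient conformal prediction.** Problem (2) is a minimum volume set problem in the sense of Scott and Nowak (2006). Bai et al. (2022) and Kiyani et al. (2024) optimize relaxations of it. Gao et al. (2025a) solve it by dynamic programming for unions of intervals, either without covariates or given an accurate estimate of the conditional distribution. Gao et al. (2025b) show that leaving the benchmark class helps computationally for high-dimensional responses without covariates.

**Robust regression and agnostic learning.** QAE minimization is the least quantile of squares problem (Rousseeuw, 1984). It is NP-hard (Bernholt, 2005), and geometric algorithms for $n$ points take time $n^{\Theta(d)}$ (Erickson et al., 2006). Regression on polynomial features learns halfspaces under regular distributions (Kalai et al., 2008). With margin $\gamma$, it does so under any distribution in time $\exp(\tilde O(1/\gamma))$ (Shalev-Shwartz et al., 2011). Pointwise approximation requires exponentially many features, even for majority functions (Klivans and Sherstov, 2010; Sherstov, 2011), so our features depend on the distribution. Diakonikolas et al. (2025) pass the analogous barrier for disjunctions.

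**Origin of the tools.** Our walk is a discrete form of stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Tilting an inner product at a cost of order $\sqrt d$ is the idea behind the bounds of Lovett (2016) and Rothvoss (2014) on the log-rank problem, and Barak et al. (2017) use it algorithmically. Potentials based on determinants and on Schatten norms appear in Dunagan and Vempala (2004) and Allen-Zhu et al. (2015). We combine these tools in a cycle that turns any departure from normality into progress. The lower bound uses the low-degree approximation of parity of Daniely (2016); see also Alman and Williams (2017).

## 3 Restriction to a single boundary

Each endpoint of a band defines a halfspace in the variable $z=(x,y)$. In this section we approximate one unknown halfspace. Let $\mathcal Z$ be a finite subset of the unit ball $\mathbb B$ of $\mathbb R^d$, let $P$ be a probability on $\mathcal Z$, and let $\gamma\in(0,1)$ be a precision. We write $Q(f)$ for the integral of $f$ under $Q$, and we set
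$$q=\lceil\log(8d/\gamma)\rceil\ge3 .$$

### 3.1 A random walk on reweightings

The walk has two parameters, $K\ge1$ and a small step size $\beta$. Put $\theta=1/(qK^2\sqrt d)$.

A *state* consists of a probability $Q$ on $\mathcal Z$ and a positive definite matrix $A$ such that
$$\operatorname{tr}(A^{-1}\Sigma)^q=1,\qquad\text{where }\Sigma=\operatorname{Cov}_Q(z)+\gamma^2I. \tag{4}$$
In particular $A\succeq\Sigma$. A *reset* replaces $A$ by $d^{1/q}\Sigma$, which is at most $3\Sigma$. The walk starts from $Q=P$ with a reset.

Choose $W$ such that $W\Sigma W^\top=I$ and $WAW^\top=\operatorname{diag}(1/\rho_i)$. Then $\sum_i\rho_i^q=1$. Define
$$\bar z=W(z-Q(z)),\qquad S(e)=Q\big(\langle e,\bar z\rangle\,\bar z\bar z^\top\big),\qquad G(e)=\frac1d\|S(e)\|_F^2+\sum_i\rho_i^qS(e)_{ii}^2 .$$
The state is *stable* if the quadratic form $G$ is at most $\theta$ on unit vectors. All ties are broken by a fixed rule.

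A step selects a unit vector $e$ and a symmetric matrix $H$, performs
$$Q\leftarrow(1+\beta\langle e,\bar z\rangle)\,Q,\qquad A\leftarrow A+\beta\,W^{-1}HW^{-\top},$$
and multiplies $A$ by the scalar that restores (4). With $g^{(n)}_{ij}=\sum_{l=0}^{n-1}\rho_i^l\rho_j^{n-1-l}$, the selection is as follows.

- **Unstable state.** The vector $e$ is a maximizer of $G$ with a uniformly random sign, and $H_{ij}=S(e)_{ij}\,g^{(q)}_{ij}/g^{(q+1)}_{ij}$.
- **Stable state.** The vectors $e$ and $e'$ are independent and uniform among the $2d$ signed basis vectors $\pm e_i$, and $H=S(e')$.

After a finite run, $Q=LP$, where $L(z)=\prod(1+\beta\langle e,\bar z\rangle)$ is positive on all of $\mathbb B$. We denote by $\pi_0$ the probability of the steps of a run under these uniform choices.

### 3.2 The features

A random *cell* depends on three more parameters $N,n_{\max},T$. It is drawn as follows.

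1. Draw $j$ uniformly in $\{0,\dots,N\}$ and run $j$ consecutive segments of the walk. Each segment starts with a reset with probability $1/2$, and its length is uniform in $\{1,\dots,n_{\max}\}$.
2. Record the ellipsoids $E_i=\{z:|\bar z|^2\le dN/\varepsilon\}$, for $i=0,\dots,j$, at the start and after each segment.
3. Return $\widetilde L=L\,\mathbf 1\{L\le e^T\}\prod_{i\le j}\mathbf 1_{E_i}$.

The features are the products of $M$ independent cells with all monomials of degree at most $D$. No halfspace is used in this construction.

### 3.3 Theoretical analysis

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are a constant $C_\varepsilon$ and a choice of parameters with the following properties. Put*
$$\Lambda=\exp(C_\varepsilon\sqrt d\,q^8)\,\log(3|\mathcal Z|/\delta).$$

1. *There are at most $\Lambda$ features, built in time $\Lambda|\mathcal Z|$. Each is bounded by $\Lambda$ on $\mathbb B$ and is evaluated from at most $\Lambda$ stored reals in at most $\Lambda$ operations.*
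2. *Let $u(z)=\langle w,z\rangle-b$ with $|w|=1$. With probability at least $1-\delta$, some linear combination $h$ of the features, with coefficients bounded by $\Lambda$, satisfies*
$$0\le h\le1\ \text{ on }\mathcal Z,\qquad h\le\gamma\ \text{ on }\mathcal Z\cap\{u\le-\gamma\},\qquad P\big((1-h)\mathbf 1\{u\ge0\}\big)\le\varepsilon .$$

*Proof sketch (details in Appendices A.1–A.4).* Suppose that $u$ is nearly Gaussian under $Q$. Then little mass lies near the threshold, and a polynomial of degree $\tilde O(\sqrt d)$ finds the sign of $u$ on the ellipsoid of $Q$. Otherwise, we decompose $Q$ further.

*Step 1.* Biasing the choice of $e$ tilts $Q$ by $e^{ru}$. Tilting and then tilting back expresses $Q$ as a mixture of states of the walk. The bias costs only $\tilde O(\sqrt d)$ in relative entropy, so uniform sampling finds these states.

*Step 2.* Only Gaussian laws keep their variance under all tilts. During the cycle, therefore, either the variance of $u$ drops or $u$ becomes skewed. Skewness lets a bias on $e'$ decrease $w^\top Aw$. Stability keeps the side effect of this move on (4) small, thanks to the symmetry of the third-moment tensor.

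*Step 3.* Both $w^\top\Sigma w$ and $w^\top Aw$ are at least $\gamma^2$. Hence $O(q)$ cycles suffice. ∎

The error is $\varepsilon$ on one side of the boundary and only $\gamma$ on the other. This matters in Section 4, where the second error is integrated over the whole range of $Y$.

**Remark 1.** Consider binary labels under an arbitrary distribution on $\mathbb B$. The $L_1$ regression algorithm of Kalai et al. (2008), run on these features, comes within any fixed $\varepsilon$ of the best $\gamma$-margin error of a halfspace in time $\exp(\sqrt d\,\mathrm{polylog}(d/\gamma))$.

## 4 Extension to intervals with adaptive size

### 4.1 `Skew-CP`

Put $\gamma=\varepsilon/(100kR^3)$. The method consists of the following steps.

1. For each learning point, draw an artificial response $U_i$ uniformly in $[-R,R]$. Let $\mathcal Z$ consist of those points $(X_i,Y_i)/R$ and $(X_i,U_i)/R$ that lie in the unit ball. Let $P$ be the empirical law of the points of the first kind.
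2. Build the features of Theorem 1 in dimension $d+1$, with accuracy $\varepsilon/(16k)$ and failure probability $\delta/(8k)$. Let $\mathcal H$ be the span of the products of at most $2k$ features. We view its elements as functions of $(x,y)$, set to zero outside the ball of radius $R$.
3. Solve the following linear program, up to an error $\gamma$ in the objective and in each constraint:
$$\min_{h\in\mathcal H}\ \frac1{n_\ell}\sum_ih(X_i,U_i)\quad\text{s.t.}\quad\frac1{n_\ell}\sum_ih(X_i,Y_i)\ge1-\alpha+\frac{5\varepsilon}8,\quad 0\le h\le1\text{ at all }2n_\ell\text{ points}. \tag{5}$$
Let $\hat h$ be the solution clipped to $[0,1]$, or $0$ if none is found.
4. Calibrate the score $s(x,y,\xi)=(\xi-\hat h(x,y))_+$ and return the set (3).

### 4.2 Theoretical analysis

**Theorem 2.** *For every $\varepsilon$ and $k$, there is a constant $C$ with the following property. Run `Skew-CP` with*
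$$n_\ell=\big\lceil\exp\big(C\sqrt d\,\log^8(2dR)\big)\log^C(3/\delta)\big\rceil,\qquad n_c\ge8\varepsilon^{-2}\log(2/\delta).$$
*Training, calibration and the test $y\in\widehat C(x)$ take time polynomial in $n_\ell+n_c$. Moreover:*

1. *For every distribution, $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$.*
2. *Under Assumption 1, with probability at least $1-\delta$,*
$$\mathbb E\big[\lambda(\widehat C(X))\,\big|\,\hat h,\hat t\big]\le\mathrm{OPT}(\alpha-\varepsilon)+\frac1R .$$

The proof is in Appendix A.5. When $R$ is polynomial in $d$, the total cost is $2^{\tilde O(\sqrt d)}$. The oracle may have very unequal widths and may leave entire subpopulations uncovered.

Theorem 2 also gives a bound of the form studied by Le Bars and Humbert. Let $f^*$ minimize the QAE among affine functions with slope at most $R$. Suppose that the quantile function of $|Y-f^*(X)|$ is Hölder on $[1-\alpha,1-\alpha+\varepsilon]$, with exponent $\gamma_0$ and constant $L_0$. Then the excess length over the constant-size oracle is at most $2L_0\varepsilon^{\gamma_0}+1/R$.

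## 5 A computational lower bound

In the $p$-sparse learning parity with noise (LPN) problem, a secret $s$ is uniform in $\{0,1\}^n$. A sample is a pair $(x,b)$, where $x\in\{0,1\}^n$ is uniform among vectors with $p$ ones. The bit $b$ equals $\langle s,x\rangle\bmod2$, flipped with probability $\nu$.

**Assumption 2** *(Sparse LPN).* For each $\nu\in(0,1/2)$ there is $c>0$ such that, for all large $p$, no algorithm running in time $O(n^{cp})$ distinguishes such samples from samples with independent uniform bits $b$, with error at most $1/3$ for all large $n$.

This is a standard assumption (Alekhnovich, 2003); Bangachev et al. (2024) relate it to dense LPN. It is understood in the same model of computation as the method below.

**Theorem 3.** *Let Assumption 2 hold, and fix $\alpha,\zeta\in(0,1)$. Consider any method satisfying (1) that trains and answers queries "$y\in\widehat C(x)$?" in time polynomial in $d$. For infinitely many $d$, there is a distribution on $\{0,1\}^d\times[0,1]$ such that:*

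1. *Some interval of constant length at most $\zeta$, centered at an affine function with slope of norm at most $d$, has coverage at least $1-\zeta$.*
2. *$\mathbb E[\lambda(\widehat C(X)\cap[0,1])]\ge1-\alpha-\zeta$.*

The proof is in Appendix A.6. Returning $[0,1]$ with probability $1-\alpha$, and the empty set otherwise, already gives expected length $1-\alpha$. Theorem 2 applies to the same distributions with $R=d$.

## 6 Conclusion

Volume minimization over affine bands can be done in subexponential time for every distribution of polynomial scale. Under Assumption 2, it cannot be approximated within any constant factor in polynomial time.

The upper bound is a complexity result and does not give a practical method. Its constant comes from a compactness argument, its logarithmic factors are large, and the output is a randomized union of intervals that need not belong to the benchmark class. It remains open where the true complexity lies between superpolynomial and $2^{\tilde O(\sqrt d)}$, and whether $\log R$ can be removed from the exponent.

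# Appendix

## A Proofs of main results

We use the following standard facts.

- **(F1)** If $\mathcal M>0$ and $\mathbb E_{\mathbb S}\mathcal M\le1$, then $\mathbb E_\pi\log\mathcal M\le\mathrm{KL}(\pi\|\mathbb S)$. This follows from Jensen's inequality.
- **(F2)** For $g,\beta\in(0,1/2)$, some polynomial of degree $O(g^{-1}\log(1/\beta))$ maps $[-1,1]$ into $[0,1]$, is at most $\beta$ on $[-1,-g]$, and is at least $1-\beta$ on $[g,1]$ (see Gilyén et al., 2019).
- **(F3)** A class of sets with $n$ real parameters, whose membership test takes $n$ arithmetic operations and comparisons, has VC dimension $O(n^2)$ (Goldberg and Jerrum, 1995).

In A.1–A.4, the constants $C,c>0$ depend only on $\varepsilon$ and may change from line to line. We first choose $\eta=\eta(\varepsilon)$ in Lemma 3, then $K=Cq$ in Proposition 1, and $\beta$ last. Throughout, we require
$$\beta\le\big(\eta\gamma/(2dK)\big)^{c_0} \tag{6}$$
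for a large absolute constant $c_0$. Since $|\bar z|\le2/\gamma$ on $\mathbb B$, the entries of $S(e)$ are at most $8/\gamma^3$ for unit $e$. Condition (6) therefore makes all steps small and absorbs the Taylor remainders below.

### A.1 A steered cycle

Fix a starting state $(Q_0,A_0)$ and an affine function $a(z)=\langle w,z\rangle+\text{const}$ with mean $0$ and variance $1$ under $Q_0$. In A.1–A.3, the vector $w$ is not of unit length. We assume
$$1\le|w|\le1/\gamma,\qquad w^\top A_0w\le6. \tag{7}$$
In a later state, let $m$, $V$ and $\kappa$ be the mean, variance and third central moment of $a$ under $Q$. Put $\Psi=w^\top Aw$ and $\bar w=W^{-\top}w$. Then
$$a-m=\langle\bar w,\bar z\rangle,\qquad|\bar w|^2=w^\top\Sigma w\le1+V,\qquad\bar w^\top S(\bar w)\bar w=\kappa,\qquad\Psi\ge\gamma^2 .$$

**The steered law $\mathbb S$.** Put $\Delta=\beta^2/\sqrt d$. Unstable steps are left unchanged, and for them we set $\ell=0$. At a stable step, we choose a number $\ell$ with $|\ell|\le\Delta/\sqrt{1+V}$, and give each signed basis vector $e$ the probability
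$$\frac1{2d}\Big(1+\frac{d\ell}{\beta}\langle e,\bar w\rangle\Big).$$
The vector $e'$ is drawn independently in the same way, with $\ell$ replaced by $\ell'=-K|\ell|\operatorname{sign}\kappa$. The $\chi^2$-divergences of these two laws from the uniform law are at most $\beta^2$ and $K^2\beta^2$. Conditionally on the past,
$$\mathbb E_{\mathbb S}[\beta e]=\ell\bar w,\qquad\mathbb E_{\mathbb S}[\beta e']=\ell'\bar w,\qquad\mathbb E_{\mathbb S}[1+\beta\langle e,\bar z\rangle]=1+\ell\,(a(z)-m). \tag{8}$$

**The cycle.** Let $r=\sum\ell$ be the accumulated tilt, and fix an amplitude $r_0\in[1,1/\eta]$.

- On the *outward leg*, stable steps use $\ell=\Delta/\sqrt{1+V}$. The leg ends when $r\ge r_0$, or $V>2$, or $|m-r|>1$. Let $r^*$ be the value of $r$ at that time.
- On the *return leg*, stable steps use $\ell=-\min\{r,\Delta/\sqrt{1+V}\}$. The cycle ends when $r=0$.

Throughout the outward leg, including its last state, $V\le3$ and $|m|\le r_0+3$.

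Let $n_u$ and $n_s$ count the unstable and stable steps, and define
$$t=\Delta n_s,\qquad J=\sum\frac{|\kappa\ell|}{\Psi},\qquad Z=\exp\sum\ell m,\qquad\omega(z)=\prod\big(1+\ell(a(z)-m)\big).$$
Each term is evaluated in the state preceding its step. We have $|a-m|\le2/\gamma$ on $\mathbb B$ and $\sum|\ell|\le2r_0+2$. Hence $t$ is bounded deterministically, and at all times
$$\big|\log\omega(z)-ra(z)+\log Z\big|\le\beta\qquad\text{for all }z\in\mathbb B. \tag{9}$$

**Lemma 1.** *Let $\Xi=\Psi^{(q-1)/(q+1)}(\det\Sigma)^{1/(2dq)}$. Under $\mathbb S$, the process*
$$\mathcal M=\Xi\,\exp\Big(\frac{\theta\beta^2}{10q}\,n_u-5t+\frac K2J\Big)$$
*is a supermartingale.*

*Proof.* Let $D_\rho=\operatorname{diag}(\rho_i)$. For symmetric $X$ and $H$, define
$$F(X,H)=\tfrac1q\operatorname{tr}\big((D_\rho^{-1}+H)^{-1}(I+X)\big)^q-\tfrac1q .$$
To second order,
$$(D_\rho^{-1}+H)^{-1}(I+X)=D_\rho+D_\rho(X-HD_\rho)-D_\rho HD_\rho(X-HD_\rho),$$
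$$\tfrac1q\operatorname{tr}(D_\rho+Y)^q=\tfrac1q+\sum_i\rho_i^{q-1}Y_{ii}+\tfrac12\sum_{i,j}g^{(q-1)}_{ij}Y_{ij}Y_{ji}.$$
The second-order expansion of $F$ is therefore
$$\sum_i\rho_i^q(X_{ii}-\rho_iH_{ii})+\frac12\sum_{i,j}\rho_i\rho_j\Big[g^{(q-1)}_{ij}X_{ij}^2-2g^{(q)}_{ij}X_{ij}H_{ij}+g^{(q+1)}_{ij}H_{ij}^2\Big]. \tag{10}$$

We evaluate it at $(\beta S(e),\beta H)$. Since $g^{(q+1)}_{ij}\ge\max(\rho_i,\rho_j)g^{(q)}_{ij}$, the entries of $D_\rho^{1/2}HD_\rho^{1/2}$ are at most $8/\gamma^3$ for both kinds of step. Thus $A$ stays positive definite. Conjugating by $D_\rho^{1/2}$ also shows that the remainder in (10) is at most $\beta^3\mathrm{poly}(d/\gamma)$, uniformly in $\rho$.

Let a superscript $+$ denote the value after a step. Recentering can only decrease a second moment, so $W\Sigma^+W^\top\preceq I+\beta S(e)$. Taking the rescaling of $A$ into account,
$$\frac{\Psi^+}\Psi\le\Big(1+\frac{\beta\,\bar w^\top H\bar w}\Psi\Big)(1+qF)^{1/q},\qquad F=F(\beta S(e),\beta H).$$
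The weighted AM–GM inequality now gives
$$\Big(\frac{\Psi^+}\Psi\Big)^{\frac q{q+1}}\le1+\frac q{q+1}\Big(\frac{\beta\,\bar w^\top H\bar w}{\Psi}+F\Big),\qquad\Big(\frac{\det\Sigma^+}{\det\Sigma}\Big)^{\frac1{2d}}\le\frac1d\operatorname{tr}\big(I+\beta S(e)\big)^{1/2}. \tag{11}$$
By AM–GM again, $\Xi^+/\Xi$ is at most the average of these two bounds, with weights $1-1/q$ and $1/q$.

*Unstable step.* The linear terms have mean zero. We use the identity
$$(g^{(q)}_{ij})^2-g^{(q-1)}_{ij}g^{(q+1)}_{ij}=(\rho_i\rho_j)^{q-1}.$$
It shows that the quadratic part of (10) equals
$$-\frac{\beta^2}2\sum_{i,j}\frac{(\rho_i\rho_j)^q}{g^{(q+1)}_{ij}}S(e)_{ij}^2\le-\frac{\beta^2}{2(q+1)}\sum_i\rho_i^qS(e)_{ii}^2 .$$
The quadratic part of the second bound in (11) is $-\beta^2\|S(e)\|_F^2/(8d)$. Up to the remainder, we obtain $\mathbb E_{\mathbb S}[\Xi^+/\Xi]\le1-\beta^2G(e)/(8q)$. Since $G(e)>\theta$, condition (6) gives
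$$\mathbb E_{\mathbb S}[\Xi^+/\Xi]\le1-\theta\beta^2/(10q).$$

*Stable step.* By (8), $\mathbb E_{\mathbb S}[\beta\bar w^\top H\bar w]=\ell'\kappa=-K|\kappa\ell|$. By stability and Cauchy–Schwarz, the linear part of (10) has mean at most
$$(1+K)\,|\ell|\,|\bar w|\sqrt\theta\le2\Delta.$$
The mixed quadratic term has mean at most $K\beta^4\mathrm{poly}(d/\gamma)$, because $e$ and $e'$ are independent.

For the squared terms, note that $S(e_l)_{ij}$ is symmetric in $(i,j,l)$. Hence, for each $i$,
$$\sum_j\mathbb E_{\mathbb S}S(e)_{ij}^2=\frac1d\sum_{j,l}S(e_l)_{ij}^2=\frac1d\|S(e_i)\|_F^2\le\theta,$$
and the same holds for $e'$. Also $\rho_i\rho_j(g^{(q-1)}_{ij}+g^{(q+1)}_{ij})\le2q(\rho_i^q+\rho_j^q)$. The squared terms thus contribute at most $2q\theta\beta^2\le2\Delta$.

Finally, the second bound in (11) has mean at most $1+\ell\operatorname{tr}S(\bar w)/(2d)\le1+\Delta$. Altogether,
$$\mathbb E_{\mathbb S}[\Xi^+/\Xi]\le1+5\Delta-\frac K2\frac{|\kappa\ell|}\Psi .$$
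The inequality $1+x\le e^x$ concludes both cases. ∎

The factor $(\det\Sigma)^{1/(2dq)}$ always lies in $[1/3,2]$. Since $\Psi\ge\gamma^2$ and $t$ is bounded, Lemma 1 implies that the cycle ends $\mathbb S$-almost surely.

### A.2 From a cycle to a mixture

Here $L$ denotes the product of the weights since the start of the cycle. By (8), $L(z)/\omega(z)$ is a positive $\mathbb S$-martingale with mean one, for each $z\in\mathbb B$. We define the *planted law* of a point and a run by
$$\mathbb P(z,\text{run})=Q_0(z)\,\mathbb S(\text{run})\,L(z)/\omega(z).$$
Let $\pi$ be its marginal on runs. On any prefix, the density of $\pi$ with respect to $\mathbb S$ is $Q(1/\omega)$. This density is bounded, so the cycle also ends $\pi$-almost surely.

Let $Q^\circ\propto Q/\omega$ be the conditional law of $z$ given the current prefix. It is a $\mathbb P$-martingale. By (9), $Q$ agrees up to a factor $e^{2\beta}$ with the probability proportional to $e^{ra}Q^\circ$. At the end of the cycle $r=0$, and therefore
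$$e^{-\beta}\le\frac{\pi}{Z\,\mathbb S}\le e^{\beta},\qquad e^{-2\beta}\le\frac{Q_{\rm end}}{Q^\circ_{\rm end}}\le e^{2\beta},\qquad\mathbb E_\pi L(z)\le e^{2\beta}\quad(z\in\mathbb B). \tag{12}$$

**Lemma 2.** *The following hold for all $B\ge1$, with constants independent of $K$ and $\beta$.*

1. *$\mathrm{KL}(\pi\|\mathbb S)\le C$.*
2. *$\mathbb E_\pi t\le Cq$.*
3. *With $\pi$-probability at least $1-C/B$, we have $Q^\circ\le BQ$ on $\{|a|\le1/\varepsilon\}$ throughout the cycle.*
4. *$\mathbb S(Z_{\rm end}<e^{-B})\le C/B$.*

*Proof.* Let $\bar m=\sup|Q^\circ(a)|$, where the supremum is over the cycle. Doob's inequality gives $\mathbb E_\pi\bar m^2\le4$. On the outward leg, Jensen's inequality gives
$$Q^\circ(e^{ra})\le\frac{e^{2\beta}}{Q(e^{-ra})}\le e^{2\beta+rm}\le C. \tag{13}$$
On the return leg, $Q^\circ(e^{r^*a})$ is a nonnegative martingale that starts below $C$. Let $U$ be one plus its supremum. Then $\pi(U>B)\le C/B$, and so $\mathbb E_\pi\log U\le C$.

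*Item 1.* A positive exponential tilt increases the mean, so $m\ge-\bar m-1$ at all times. The outward leg contributes at most $C$ to $|\log Z|$, and $\ell\le0$ afterwards. Thus $\log Z_{\rm end}\le C(1+\bar m)$. We conclude by (12).

*Item 2.* On the return leg, put $a^\circ=a-Q^\circ(a)$ and $s=\min(r,r^*-r)$. Let $\nu\propto e^{ra}Q^\circ$. Since $Q^\circ(e^{ra^\circ})\ge1$,
$$\nu(e^{s|a^\circ|})\le Q^\circ\big(e^{(r+s)a^\circ}+e^{(r-s)a^\circ}\big)\le4Ue^{r^*\bar m}.$$
The function $x\mapsto(1+\log x)^2$ is concave on $[1,\infty)$. Hence $s\,\nu((a^\circ)^2)^{1/2}\le C(1+\log U+\bar m)$, and
$$\sqrt{1+V}\le\min\big\{3/\gamma,\ C(1+\log U+\bar m)/s\big\}.$$
Now $t\le\Delta+\sum|\ell|\sqrt{1+V}$. Comparing this sum with an integral in $r$ gives $t\le Cq(1+\log U+\bar m)$.

*Item 3.* We have $Q^\circ/Q\le e^{2\beta}e^{-ra}Q^\circ(e^{ra})$. The last factor is at most $C$ on the outward leg by (13), and at most $U$ on the return leg.

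*Item 4.* By (8), the $\mathbb S$-drift of $Q(a_+)$ is $\ell\operatorname{Cov}_Q(a_+,a)$. This is nonpositive on the return leg. There, $Q(a_+)$ is a nonnegative supermartingale that starts below $C$, and $\log Z_{\rm end}\ge-C-r^*\sup Q(a_+)$. The maximal inequality concludes. ∎

### A.3 Progress away from normality

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property, for all $d,\gamma,K,\beta$ satisfying (6). Suppose that (7) holds, and that the law of $a$ under $Q_0$ is at Kolmogorov distance more than $\varepsilon$ from $\mathcal N(0,1)$. Then, after possibly replacing $a$ by $-a$, some integer amplitude $r_0\le1/\eta$ gives*
$$\mathbb S\big(J_{\rm end}\ge\eta\ \text{ or }\ V_{\rm end}\le1-\eta\big)\ge\eta. \tag{14}$$

*Proof.* Suppose not. Then there is a sequence of instances with $\eta\to0$ in which (14) fails for both signs and all integer amplitudes up to $1/\eta$. The laws of $a$ have variance one, so we may assume that they converge weakly to a law $\mu$. Fix a sign and an integer $r_0$. The bounds below are uniform in $d,\gamma,K$.

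*Step 1: the variance stays constant.* Let $\tau$ be the first time at which $V>2$, or $\sum|\kappa\ell|>\sqrt\eta$, or the cycle ends. Up to $\tau$, the quantity $t$ is bounded in terms of $r_0$. By Lemma 1 and (7), we have $\sup_{\le\tau}\Psi\le\eta^{-1/2}$ with $\mathbb S$-probability $1-o(1)$.

Since $\sum|\kappa\ell|\le J\sup\Psi$ and (14) fails, the second stopping condition occurs with probability $o(1)$. Using the failure of (14) again, $V_\tau\ge1-\eta$ with probability $1-o(1)$.

Write $m^+-m$ for the increment of the mean. We have $V^++(m^+-m)^2=Q^+((a-m)^2)$. By (8), it follows that
$$\mathcal V=V-\sum\kappa\ell+\sum(m^+-m)^2$$
is a martingale starting at $1$. Stopped at $\tau$, it is uniformly integrable, since its first two terms are bounded and the third is increasing. It also satisfies $\mathcal V_\tau\ge V_\tau-2\sqrt\eta$. Therefore
$$\mathbb E_{\mathbb S}|\mathcal V_\tau-1|=o(1),\qquad\mathbb E_{\mathbb S}\sum_{<\tau}(m^+-m)^2=o(1).$$
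Doob's inequality gives $\sup_{\le\tau}|V-1|\to0$ in probability.

The process $m-\sum\ell V$ is also a martingale, and its variance at $\tau$ is $o(1)$. Hence $\sup_{\le\tau}|m-r|\to0$ in probability. In particular, with probability $1-o(1)$, the time $\tau$ is the end of the cycle and the outward leg reaches $r_0$.

*Step 2: identification of the limit.* Fix $v\in[0,r_0]$, and stop the outward leg when $r\ge v$ or when it ends. By Step 1, at that time
$$r\to v,\qquad Z\to e^{v^2/2},\qquad Q(a^2)\to1+v^2$$
in probability. For fixed $x>0$, the definition of the planted law gives
$$Q_0\big(e^{va}\mathbf 1\{|a|\le x\}\big)=\mathbb E_{\mathbb S}\,Q\big(e^{va}\mathbf 1\{|a|\le x\}/\omega\big).$$
By (9), the integrand is bounded in terms of $x$ and $r_0$. If $\pm x$ are not atoms of $\mu$, bounded convergence and Markov's inequality yield
$$e^{v^2/2}\Big(1-\frac{1+v^2}{x^2}\Big)\le\int_{|a|\le x}e^{va}\,d\mu\le e^{v^2/2}.$$
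Let $x\to\infty$. As the sign and $r_0$ were arbitrary, $\mu$ has Laplace transform $e^{v^2/2}$ on $\mathbb R$. Thus $\mu=\mathcal N(0,1)$. Weak convergence to this law implies convergence in Kolmogorov distance, which is a contradiction. ∎

Define the potential and the cost scale by
$$\Phi=\log(w^\top Aw)+K\log(w^\top\Sigma w),\qquad T_0=q^5\sqrt d.$$
The increments of $\Phi$ do not depend on the normalization of $w$.

**Proposition 1.** *Take $K=Cq$ with $C$ large enough. Under the hypotheses of Lemma 3, the cycle given by that lemma has the following properties.*

1. *$\mathbb E_\pi\Phi_{\rm end}\le\Phi_0-q$.*
2. *Draw a run from $\pi$, and then $z$ from $Q_{\rm end}$. For $B\ge1$, with probability at least $1-C/B$,*
$$n_u+n_s\le\frac{BT_0}{\beta^2},\qquad\frac\pi{\pi_0}\le e^{BT_0},\qquad L(z)\,\mathbf 1\{|a(z)|\le1/\varepsilon\}\le e^{B^2T_0}. \tag{15}$$

*Proof.* Apply (F1) to $\mathcal M_{\rm end}/\mathcal M_0$. With items 1 and 2 of Lemma 2, this gives
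$$\frac{q-1}{q+1}\,\mathbb E_\pi\log\frac{\Psi_{\rm end}}{\Psi_0}+\frac{\theta\beta^2}{10q}\,\mathbb E_\pi n_u+\frac K2\,\mathbb E_\pi J\le Cq, \tag{16}$$
where $C$ does not depend on $K$.

*Step 1: progress.* By (12) and item 4 of Lemma 2, the event in (14) has $\pi$-probability at least $c$.

Let $Y=w^\top\Sigma_{\rm end}w/w^\top\Sigma_0w$. The law of total variance and (12) give $\mathbb E_\pi Y\le e^{2\beta}$. If $V_{\rm end}\le1-\eta$, then $Y\le1-\eta/2$. Since $\log y\le y-1-\frac12(1-y)_+^2$,
$$\mathbb E_\pi\log Y\le3\beta-\frac{\eta^2}8\,\pi(V_{\rm end}\le1-\eta).$$
Together with (16), this yields $\mathbb E_\pi\Phi_{\rm end}-\Phi_0\le Cq-cK$. Item 1 follows from the choice of $K$.

*Step 2: length and likelihood of the run.* We have $\Psi_{\rm end}/\Psi_0\ge\gamma^2/6$, so (16) gives $\beta^2\mathbb E_\pi n_u\le Cq^2/\theta\le CT_0$. Also $\beta^2\mathbb E_\pi n_s=\sqrt d\,\mathbb E_\pi t\le Cq\sqrt d$.

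By the $\chi^2$ bounds preceding (8), the process $(\mathbb S/\pi_0)\exp(-2K^2\beta^2n_s)$ is an $\mathbb S$-supermartingale. Hence (F1) gives
$$\mathbb E_\pi\log(\pi/\pi_0)\le2\,\mathrm{KL}(\pi\|\mathbb S)+2K^2\beta^2\,\mathbb E_\pi n_s\le CT_0 .$$
The negative part of this logarithm has mean at most $\mathbb E_\pi[\pi_0/\pi]\le1$. Markov's inequality proves the first two bounds in (15).

*Step 3: size of the weight.* By (12), we may work under $\mathbb P$. Put $v(z)=\langle e,\bar z\rangle^2$ at an unstable step and $v(z)=|\bar z|^2/d$ at a stable one. In both cases, $v$ is determined by the state and $Q(v)\le1$.

Given $z$ and the past, the factor multiplying $L/\omega$ at a step has $\mathbb S$-mean one. Its $\mathbb P$-mean is its second moment under $\mathbb S$, which is at most $1+2\beta^2v(z)$. Thus
$$(L/\omega)\exp\Big(-2\beta^2\sum v(z)\Big)$$
is a $\mathbb P$-supermartingale. Since $\mathbb E_{\mathbb P}\,\omega_{\rm end}=1$, with probability at least $1-2/B$ we have
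$$\log L(z)\le2\log B+2\beta^2\sum v(z).$$

Restrict the last sum to the steps at which $Q^\circ\le BQ$ on $\{|a|\le1/\varepsilon\}$. By item 3 of Lemma 2, this changes nothing outside an event of probability $C/B$. For the restricted sum,
$$\mathbb E_{\mathbb P}\Big[\mathbf 1\{|a|\le1/\varepsilon\}\,\beta^2\sum v(z)\Big]\le B\beta^2\,\mathbb E_\pi(n_u+n_s)\le CBT_0 .$$
Markov's inequality gives the third bound in (15). ∎

### A.4 Proof of Theorem 1

We may assume that $\varepsilon\le1/10$. We prove the last inequality of the theorem with an absolute multiple of $\varepsilon$, which suffices after rescaling. From now on $|w|=1$. Take $N=\lceil Cq\rceil$ and $B=CN$ with large constants, and then $\beta=e^{-Cq}$. Put
$$n_{\max}=\lceil BT_0/\beta^2\rceil,\qquad T=NB^2T_0\le Cq^8\sqrt d .$$

*Step 1: iterating the cycle.* Start from $Q_0=P$. Let $Q_j=L_jP$ be the measure after $j$ cycles, and let $\sigma_j$ be the standard deviation of $u$ under $Q_j$. Stop at the first index $j_*$ for which
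$$\sigma_j<\gamma,\qquad\text{or}\qquad Q_j(0\le u\le\varepsilon\sigma_j)\le3\varepsilon,\qquad\text{or}\qquad j=N .$$

If we have not stopped, set $a=(u-Q_j(u))/\sigma_j$, and reset $A$ if this lowers $w^\top Aw$. Then (7) holds for $w/\sigma_j$. An interval of length $\varepsilon$ carries more than $3\varepsilon$ of the law of $a$, so this law is at Kolmogorov distance more than $\varepsilon$ from $\mathcal N(0,1)$. By Chebyshev's inequality, that interval lies in $[-1/\varepsilon,1/\varepsilon]$. We draw the next cycle according to Proposition 1.

We still write $\pi$ for the law of the whole run. The potential satisfies $\Phi\ge(K+1)\log\gamma^2$ and starts below $C K$. Item 1 of Proposition 1 gives $\mathbb E_\pi j_*\le CK$. Therefore $\pi(j_*=N)\le\varepsilon$.

*Step 2: an ideal approximation.* On $E_j$,
$$|u-Q_j(u)|\le\sqrt{2dN/\varepsilon}\,\max(\sigma_j,\gamma).$$
By (F2), there is a polynomial $s_j$ in $u$, of degree at most $Cq\sqrt{dN}$, with the following properties on $E_j$:

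- $0\le s_j\le1$;
- $s_j\le\beta$ where $u\le-\gamma$;
- $s_j\ge1-\beta$ at every *decided* point, meaning that either $u>\varepsilon\sigma_j$, or $u\ge0$ and $\sigma_j<\gamma$.

We take $s_j$ constant if the transition interval lies outside the range of $u$ on $E_j$.

Call the first $j$ cycles *regular* if each satisfies the first two bounds of (15). Let $\widetilde L_j$ be the cell associated with these cycles, and define
$$\bar h=\sum_{j=0}^N\mathbb E_\pi\Big[\mathbf 1\{j\le j_*,\ \text{regular}\}\ \widetilde L_j\,s_j\prod_{i<j}(1-s_i)\Big]. \tag{17}$$
By (12), the conditional mean of $L_{j+1}(z)$ is at most $e^{2\beta}L_j(z)$ for every $z\in\mathbb B$. Backward induction on $j$ gives $0\le\bar h\le e^{2N\beta}$. Where $u\le-\gamma$, we have $\bar h\le(N+1)\beta e^{2N\beta}$.

For the lower bound, draw a run from $\pi$ and then $z$ from $Q_{j_*}$. Call the joint law $\Pi$. By (12), a nonnegative function of $z$ and of the first $j\le j_*$ cycles has $\Pi$-mean at most $e^{2N\beta}\le2$ times its mean when $z$ is drawn from $Q_j$. We exclude three events.

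- The point satisfies $u\ge0$ but is never decided. By the stopping rule, this has probability at most $4\varepsilon$.
- The point lies outside some $E_j$. By Markov's inequality, this has probability at most $2(N+1)\varepsilon/N\le4\varepsilon$.
- Some cycle violates (15). This has probability at most $2CN/B\le\varepsilon$.

Outside these events, suppose that $u(z)\ge0$, and let $j_1$ be the first index at which $z$ is decided. In each earlier cycle, $|a(z)|\le1/\varepsilon$. Hence $L_j(z)\le e^T$ and $\widetilde L_j(z)=L_j(z)$ for all $j\le j_1$. Moreover,
$$\sum_{j\le j_1}s_j\prod_{i<j}(1-s_i)\ge1-\beta .$$
It follows that
$$P(\bar h\,\mathbf 1\{u\ge0\})\ge e^{-2N\beta}(1-\beta)\big(P(u\ge0)-9\varepsilon\big).$$

*Step 3: sampling.* A regular prefix, together with its segment lengths and resets, is produced by the sampler of Section 3.2 with probability at least
$$\frac{\pi_0(\text{prefix})}{(N+1)(2n_{\max})^N}\ge e^{-CT}\,\pi(\text{prefix}).$$
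By importance weighting, (17) is therefore the expectation of a random cell multiplied by a polynomial of degree at most $D=\lceil Cq^{5/2}\sqrt d\,\rceil$. This product takes values in $[0,e^{CT}]$.

Average $M=\lceil e^{C'T}\log(3|\mathcal Z|/\delta)\rceil$ independent copies. By Hoeffding's inequality, with probability at least $1-\delta$ the average is within $\beta$ of $\bar h$ on all of $\mathcal Z$. Dividing it by $e^{2N\beta}+\beta$ gives the function $h$.

Each nonconstant $s_j$ is bounded by one on an interval of length at least $2\gamma$ that meets $[-1,1]$. The polynomials in (17) therefore have coefficients at most $e^{CqD}$. There are at most $(d+1)^D$ monomials, and each cell takes at most $Nn_{\max}$ steps. This proves the bounds on coefficients, size and time. ∎

### A.5 Proof of Theorem 2

Item 1 is the guarantee recalled in Section 2.1. For item 2, we may assume that $\mathrm{OPT}(\alpha-\varepsilon)$ is finite. Fix $C^*$ with coverage at least $1-\alpha+\varepsilon$ and expected length at most $\mathrm{OPT}(\alpha-\varepsilon)+1/(2R)$. Let $C^+$ be obtained by moving each endpoint of $C^*$ outward by $2\gamma R^2$.

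*Step 1: uniform convergence.* Treat all numbers stored in the features as free parameters, together with the coefficients of $h$. The clipped functions then form a class that does not depend on the data. By Theorem 1 and (F3), its subgraphs have VC dimension at most $\Lambda^{O(k)}$.

The quantity $\Lambda$ depends only logarithmically on $n_\ell$. For the stated sample size, the VC inequality therefore shows that, with probability at least $1-\delta/4$, all empirical means over this class are within $\gamma$ of their expectations. This holds for both the real and the artificial sample. We include in this event the indicators of $C^+$ and of $C^*$ restricted to the ball.

*Step 2: a good feasible point.* Apply Theorem 1 to the $2k$ halfspaces $\{y\ge l_j(x)\}$ and $\{y\le u_j(x)\}$. With probability at least $1-\delta/4$, we obtain functions $h_j^-,h_j^+$ for all of them. Put
$$h=1-\prod_{j\le k}(1-h_j^-h_j^+)\in\mathcal H .$$
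It takes values in $[0,1]$ at the sample points. Its empirical coverage is at least
$$1-\alpha+\varepsilon-\frac\varepsilon8-\gamma-\frac\varepsilon8\ge1-\alpha+\frac{5\varepsilon}8,$$
so it is feasible for (5).

A margin $\gamma$ in the rescaled space corresponds to at most $2\gamma R^2$ in the variable $y$. Thus $h\le k\gamma$ at sample points outside $C^+$. The value of (5) is therefore at most
$$\frac{\mathbb E\lambda(C^*(X))+4k\gamma R^2}{2R}+(k+1)\gamma .$$

The features of $\mathcal H$ and the coefficients of $h$ are bounded by $\Lambda^{O(k)}$. We restrict the coefficients in (5) to this range, round its entries to $O(k\log\Lambda)$ bits, and relax its constraints by the rounding error. The resulting rational linear program is solved in time polynomial in $n_\ell$.

Optimization, clipping and generalization each cost at most $\gamma$. Hence
$$\mathbb E\,\hat h(X,Y)\ge1-\alpha+\frac\varepsilon2,\qquad\mathbb E\int\hat h(X,y)\,dy\le\mathbb E\lambda(C^*(X))+14k\gamma R^2\le\mathrm{OPT}(\alpha-\varepsilon)+\frac1R .$$

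*Step 3: calibration.* Each calibration score is zero with probability at least $1-\alpha+\varepsilon/2$. Since $n_c\ge4/\varepsilon$, Hoeffding's inequality gives $\hat t=0$ except with probability $e^{-n_c\varepsilon^2/8}\le\delta/2$. In that case $\widehat C(x)=\{y:\hat h(x,y)\ge\xi\}$. Its expected length is $\mathbb E\int\hat h(X,y)\,dy$. ∎

### A.6 Proof of Theorem 3

Put $M=\lceil\log_2(1/\zeta)\rceil$ and $\nu=\zeta/(2M)$. For a large constant sparsity $p$, let
$$v=1+\sqrt{(p/2)\log(4M/\zeta)}.$$
From $M$ samples $(x^j,b_j)$ and an independent uniform $U\in[0,1]$, we form one observation. Its covariate $X$ lists, for each $j$, all multilinear monomials in $x^j$ of degree at most $2v$. Its response is
$$Y=\sum_{j=1}^M2^{-j}b_j+2^{-M}U .$$
The dimension is $d\le M(n+1)^{2v}=n^{O(\sqrt p)}$.

*Step 1: a short interval.* Call the secret *balanced* if its fraction of ones is within $1/p$ of $1/2$. This has probability $1-o(1)$. For a balanced secret, Hoeffding's inequality for sampling without replacement gives
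$$\mathbb P\big(|\langle s,x^j\rangle-p/2|>v\big)\le\zeta/(2M).$$
Let $\varphi$ be a polynomial of degree at most $2v$ that interpolates parity on the integers within $v$ of $p/2$. Then
$$f(X)=\sum_j2^{-j}\varphi(\langle s,x^j\rangle)+2^{-M-1}$$
is affine in $X$. Its coefficients are finite differences of $\varphi$, up to the factors $2^{-j}$, so they are bounded independently of $n$. Its slope thus has norm at most $d$ for large $n$.

With probability at least $1-\zeta$, no bit is flipped and all $M$ inner products lie in the interpolation range. Then $|Y-f(X)|\le2^{-M-1}$. This proves item 1 for every balanced secret.

*Step 2: a distinguisher.* Train the method on such observations. On a fresh observation, with an independent uniform $U'\in[0,1]$, compute
$$\mathbf 1\{Y\in\widehat C(X)\}-\mathbf 1\{U'\in\widehat C(X)\}.$$
If the bits are independent and uniform, then $Y$ is uniform and independent of $X$ and of the training data. The statistic then has mean zero.

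If the theorem were false, the statistic would have mean at least $\zeta$ for all large $n$ and all balanced secrets. Averaging $O(\zeta^{-2})$ independent repetitions would then distinguish the two cases with error at most $1/4+o(1)$. The running time is $n^{O(\sqrt p)}$, with an implied constant independent of $p$. For large $p$, this contradicts Assumption 2. ∎
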